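# Fail-Safe V2I-Based Platooning: A Product Law for the Time Headway of Point-Mass Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a platoon can cruise if it must remain collision-free in emergency stops while its radio links fail in an arbitrary pattern. The vehicles are cooperative point masses with known constant delays, synchronized clocks and noise-free sensors. For any network of fallible and guaranteed links, we derive a condition on the time headways that every protocol must satisfy. The condition is also sufficient if the guaranteed links can carry data and acceleration is unlimited. We evaluate it for platoon-wide vehicle-to-infrastructure (V2I) links of delay $\tau$ and infallible forward radars of delay $\sigma$, when a vehicle cruising at speed $v_o$ must stop within a distance $v_oT$. Arbitrarily long platoons need a common headway of at least $\tau$ with V2I alone and at least $\sigma$ with radar alone. With both, the least headway is asymptotic to $\tau\sigma/(2T)$ as the delays tend to zero, under any braking limit above $v_o/(2T)$. A law that uses only a heartbeat and the measured speed of the predecessor attains this asymptote. If only the leader meets hazards and the gaps may differ, the least total headway of $M$ followers is $\sqrt{2\tau\sigma M}+O(1)$.

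## I. Introduction

Platooning raises road throughput by shortening the time headway. Radar-based adaptive cruise control (ACC) cannot shorten it much, because the reaction delays of successive vehicles add up. The usual ACC law is string stable only if the headway exceeds twice the delay [2]. Wang *et al.* [1] moved the controller to a roadside unit (RSU) that commands all vehicles at once. They showed that plant and string stability are then compatible with a headway below the delay, and they related the platoon's size and velocity to RSU coverage and handover.

That analysis presumes that every command arrives. In practice a command may be blocked, jammed or lost in a handover, possibly just when a vehicle has to stop. The usable gain of V2I is the part that survives such events.

Safe spacing has long been linked to highway throughput [3], and several designs address communication loss. One can fall back on radar [4], or supervise the controller with a protocol that remains safe when messages fail [5]. Ali *et al.* [6] shorten the headway by sharing a reference speed and give safety conditions for the loss of communication. Theirs is the closest earlier control design to ours. Morales-Ponce *et al.* [7] confine disagreement about whether to fall back to one communication round. These works study particular protocols. To our knowledge, the least headway over all protocols that combine fallible radio with delayed radar has not been determined.

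The underlying obstacle is known in distributed computing: simultaneous action cannot be guaranteed over fallible links [8]. Ben-Zvi and Moses [9] showed that *ordered* action requires a communication pattern that they named a centipede, and [10] treats more general timing constraints. We use their notion, and our necessity proof adapts their argument to continuous time. What is new is the equivalence with vehicle spacing, the evaluation of the optimal centipede, and the matching control laws.

Within the model of Section II, we obtain the following results.

- **A criterion for every network.** We give a necessary condition for fail-safety. If guaranteed links can carry data, it is exact for unlimited acceleration, and it becomes sufficient for limited acceleration once a single braking distance is added.
- **Product and square-root laws.** For platoon-wide V2I with radar, the criterion reduces to counting lattice points in a triangle. The common headway scales with the product of the two delays. With hazards only at the leader, the total headway grows as $\sqrt M$, whereas it grows linearly with either technology alone.
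- **Control laws that need only a speed sensor.** A simple braking rule attains both laws asymptotically with bounded deceleration. A linear rule, at about four times the headway and with a stronger acceleration requirement, also recovers from outages.
- **Coverage independent of platoon size.** The braking rule needs a radio range of only $\lceil 2(T+\tau)/\sigma\rceil$ vehicles. Adjacent cells therefore need not overlap by a whole platoon length.

Section II sets up the model, and Section III contains the theorems. Section IV applies them to velocity and handover, Section V gives an example, and Section VI concludes.

## II. System Descriptions

The platoon has a leader $0$ and followers $1,\dots,M$, with
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad |u_i|\le b. \tag{1}$$
We allow $b=\infty$, in which case speeds may jump. Put $T_b=v_o/(2b)$, so that $v_oT_b$ is the braking distance. Given headways $h_i\ge0$ and a least admissible distance $l$, the cruising trajectories are
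$$\bar x_i(t)=v_ot-il-v_oH_i,\qquad H_i=h_1+\dots+h_i. \tag{2}$$
As in [1], the spacing error is $e_i=x_i-x_{i-1}+h_iv_o+l$.

A *network* is a finite directed multigraph whose nodes are the vehicles and any infrastructure units. Each link has a known positive delay and can carry an arbitrary signal. A link is either *guaranteed* or a *radio link*. While a radio link is out, its receiver gets an erasure symbol.

A *scenario* specifies the outage times of each radio link, as a locally finite union of intervals in $[0,\infty)$. It also specifies a time $s_j\in[0,\infty]$ at which vehicle $j$ privately detects a hazard. The *nominal* scenario has no outage and no hazard.

A *protocol* determines what each node sends at time $t$ from its inputs up to $t$. The inputs are the node's received signals and its own hazard indicator. The position $x_i(t)$ is determined by the inputs of vehicle $i$ before $t$. Clocks are synchronized, computation is unrestricted, and all scenarios share the same past before time $0$.

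Each vehicle has a stopping allowance $T_j\in[0,\infty]$, where $T_j=\infty$ imposes no requirement. A protocol obeying (1) is **fail-safe** if:

- **(F1)** $x_i=\bar x_i$ for all $i$ in the nominal scenario;
- **(F2)** $x_{i-1}(t)-x_i(t)\ge l$ for all $i\ge1$ and all $t$, in every scenario;
- **(F3)** $x_j(t)\le x_j(s_j)+v_oT_j$ for all $j$ and all $t\ge s_j$, in every scenario.

Thus a vehicle must respect its stopping point, but it brakes as the protocol prescribes. Our lower bounds place no restriction on speed, and all our protocols keep $0\le v_i\le v_o$.

The *V2I-radar network of range* $r\in\{1,2,\dots,\infty\}$ has a radio link of delay $\tau$ from vehicle $p$ to vehicle $q$ whenever $0<|p-q|\le r$. Here $\tau$ comprises uplink, edge processing and downlink. Its only guaranteed links are the radar links, from $i-1$ to $i$, each of delay $\sigma$. A protocol is *speed-sensing* if each radar link carries nothing but the speed of the vehicle ahead.

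**Remark 1:** A vehicle's motion is a function of its inputs, so a link carrying arbitrary data subsumes any sensor with that delay. The lower bounds therefore apply to real radars, including protocols in which vehicles signal through their motion.

We write $y^+=\max\{y,0\}$. We let $\Lambda(t)$ be the total time up to $t$ during which at least one link is out.

## III. Fail-Safety Analysis

### A. General Networks

Let $\rho(p,q)$ be the least delay of a path from $p$ to $q$, and let $\lambda(p,q)$ be the least delay using guaranteed links only. Each is $0$ if $p=q$ and $\infty$ if there is no such path.

For vehicles $j\le k$, a *centipede* is a sequence of nodes $p_j=j,p_{j+1},\dots,p_k$, with repetitions allowed. Its arrival times are $\alpha_j=0$ and $\alpha_i=\alpha_{i-1}+\rho(p_{i-1},p_i)$. Define
$$c_{jk}=\min_{p_{j+1},\dots,p_k}\ \max_{j\le i\le k}\ \{\alpha_i+\lambda(p_i,i)\}. \tag{3}$$
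A message travels along $p_j,\dots,p_k$ over any links, and $p_i$ hands it to vehicle $i$ over guaranteed links. Whatever fails, if vehicle $i$ receives the message, then so do vehicles $j,\dots,i-1$.

**Theorem 1.** Consider any network and any $b\in(0,\infty]$.

(a) If a fail-safe protocol exists, then
$$c_{jk}\le T_j+\sum_{i=j+1}^k h_i\qquad\text{for all }0\le j\le k\le M. \tag{4}$$

(b) Suppose that
$$c_{jk}+T_b\le T_j+\sum_{i=j+1}^k h_i\qquad\text{for all }0\le j\le k\le M. \tag{5}$$
Then a fail-safe protocol exists, which may send data over the guaranteed links. In every scenario without hazards it satisfies
$$x_i(t)\ge\bar x_i\big(t-\Lambda(t)\big)\qquad\text{for all }i,t. \tag{6}$$

In particular, (4) is necessary and sufficient when $b=\infty$.

*Proof:* See Appendix A.

**Remark 2:** By (6), no vehicle loses more time than the network has been down. Randomization does not remove the obstruction in (a). The proof uses $k-j+1$ scenarios that do not depend on the protocol. If (4) fails, a randomized protocol therefore violates (F1)–(F3) in one of them with probability at least $1/(k-j+1)$.

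### B. V2I with Radar

An RSU has no guaranteed path to a vehicle, so it affects (3) only through $\rho$. Replacing each V2I path by one link of delay $\tau$ therefore leaves the criterion unchanged.

Without radar, (3) forces $p_i=i$, so $c_{jk}=(k-j)\tau$. Without radio, $c_{jk}=(k-j)\sigma$. A common headway $h$ must then satisfy
$$M(\tau-h)\le T_0\quad\text{(V2I alone)},\qquad M(\sigma-h)\le T_0\quad\text{(radar alone)}. \tag{7}$$
Although the RSU reaches all vehicles at once, fail-safety without radar costs one V2I delay per vehicle. The combination behaves very differently.

**Theorem 2.** Let $0=\gamma_0\le\gamma_1\le\cdots$ list the numbers $m\tau+n\sigma$, for integers $m,n\ge0$, with multiplicity. In the V2I-radar network with $r\ge M$, we have $c_{jk}=\gamma_{k-j}$. Moreover,
$$\sqrt{2(k+1)\tau\sigma}-\tau-\sigma\le\gamma_k\le\sqrt{2k\tau\sigma}. \tag{8}$$

*Proof:* See Appendix B.

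**Corollary 1 (square-root law).** Let $r\ge M$, let $T_0=T\in[T_b,\infty)$, and let $T_j=\infty$ for $j\ge1$. The infimum of $H_M$ over fail-safe designs lies between $(\gamma_M-T)^+$ and $(\gamma_M+T_b-T)^+$. As $M\to\infty$, the least platoon length is therefore
$$Ml+v_o\sqrt{2\tau\sigma M}+O(1). \tag{9}$$

*Proof:* The lower bound is (4). For the upper bound, take $h_1=(\gamma_M+T_b-T)^+$ and $h_i=0$ for $i>1$ in (5). ∎

The next theorem treats a uniform stream in which any vehicle may meet a hazard. Put
$$h^*(T)=\max_{k\ge1}\frac{\gamma_k-T}{k}.$$

**Theorem 3 (product law).** In the V2I-radar network of range $r$, let $h_i=h$, $T_0=T\in(0,\infty)$, and $T_j\ge T$ for all $j$. If fail-safe protocols exist for all $M$, then
$$h\ge\max\big\{h^*(T),\ \min\{\sigma,\tau/r\}\big\}. \tag{10}$$
If radar links may carry data and $T>T_b$, then (10) with $h^*(T-T_b)$ in place of $h^*(T)$ is sufficient. In that setting (10) is thus exact for $b=\infty$. Furthermore,
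$$\frac{\tau\sigma}{2T+\tau+\sigma}\le h^*(T)\le\frac{\tau\sigma}{2T}. \tag{11}$$

*Proof:* See Appendix C.

**Remark 3:** The bound $h\ge\tau\sigma/(2T+\tau+\sigma)$ does not require a platoon-wide blackout. Its proof applies Appendix A only with $t\le2T+\tau+\sigma$. Each scenario there cuts the reception of at most $\lceil t/\sigma\rceil+1$ consecutive vehicles.

### C. Speed-Sensing Control Laws

In the first law, each vehicle sends a heartbeat on all its radio links until it is alarmed. Its alarm time $\theta_i$ is the infimum of the times at which it detects a hazard or misses a heartbeat. As in [7], the silence of an alarmed vehicle spreads the alarm, so
$$|\theta_i-\theta_p|\le\tau\qquad\text{whenever }|i-p|\le r, \tag{12}$$
unless no vehicle is ever alarmed.

Choose an integer $K\ge1$ with $(K-1)\sigma<2T$, and set
$$a=\frac{v_o}{2T-(K-1)\sigma},\qquad \phi(t)=\frac aK\min\{t^+,K\sigma\},\qquad W(t)=\sum_{m\ge0}\phi(t-m\sigma).$$
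The law is
$$v_i(t)=\Big[\min\big\{v_o-W(t-\theta_i),\ \ v_{i-1}(t-\sigma)-\phi(t-\theta_i)\big\}\Big]^+, \tag{13}$$
where the leader uses only the first entry. A follower copies the speed it sees, as in Newell's model [11]. Once alarmed, it subtracts a decrement that ramps up to $a\sigma$. This resembles lowering the shared speed in [6].

**Theorem 4.** Consider the V2I-radar network with $r\ge M$ or $r\sigma\ge2(T+\tau)$, and let $T_j\ge T$ for all $j$. The speed-sensing law (13) is fail-safe provided that
$$h_i\ge\frac{\tau\sigma}{2T-(K-1)\sigma}\ \text{ for all }i,\qquad b\ge a\Big(1+\frac{\lceil\tau/\sigma\rceil}{K}\Big). \tag{14}$$

**Corollary 2.** Let $r=\infty$.

(a) In the setting of Theorem 3, fix $v_o$, $T$ and $b>v_o/(2T)$. As $\tau,\sigma\to0$, the infimal common headway that is fail-safe for all $M$ is
$$\big(1+O(\tau+\sigma)\big)\frac{\tau\sigma}{2T}.$$
This holds both over all protocols and over speed-sensing protocols.

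(b) In the setting of Corollary 1, (9) also holds over speed-sensing protocols.

*Proofs:* See Appendix D.

**Remark 4:** A vehicle needs $b\ge v_o/(2T)$ merely to stop in time, so (a) covers every feasible braking limit except the borderline one. The product has a simple reading. Alarm times differ by up to $\tau$, so speeds differ by up to about $a\tau$. A follower needs $\sigma$ to notice this and loses a distance $a\tau\sigma$. Theorem 3 shows that no protocol does substantially better in long platoons.

Law (13) stops the platoon after any missed heartbeat. The second law avoids this. It uses the rate limiter of network calculus [12],
$$(\mathcal LF)(t)=\inf_{s<t}\{F(s)+t-s\}.$$
Each vehicle broadcasts a logical clock $\kappa_i$, in the manner of a network synchronizer [13], with $\kappa_i(t)=t$ for $t\le0$. Let $\hat\kappa_{pi}(t)$ be the supremum of the values of $\kappa_p$ that vehicle $i$ has received by time $t$. Vehicle $i$ sets
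$$\kappa_i=\mathcal L\big[\tau+\min_{p\ne i}\hat\kappa_{pi}\big] \tag{15}$$
until $s_i$, and freezes its clock afterwards. It then blends the radar speed with a network reference:
$$\dot V_i=\mu(v_o\dot\kappa_i-V_i),\qquad v_i(t)=(1-\beta)\,v_{i-1}(t-\sigma)+\beta V_i(t). \tag{16}$$
Here $\mu=2/(T-2\tau)$, $\beta=1-e^{-\mu\sigma}$, $v_{-1}=v_0$, and $V_i=v_i=v_o$ for $t\le0$.

**Theorem 5.** In the V2I-radar network with $r\ge M$, let $T_j\ge T>2\tau$ and $b\ge\mu v_o$. Under (15)–(16), every scenario satisfies
$$|e_i(t)|\le\frac{2\tau\sigma}{T-2\tau}\,v_o\qquad\text{for all }i,t.$$
The law is fail-safe if all $h_i\ge2\tau\sigma/(T-2\tau)$. Without hazards it satisfies (6). If, in addition, the outages eventually cease, then $e_i\to0$ and $v_i\to v_o$.

*Proof:* See Appendix E.

## IV. Velocity, Coverage and Handover

Suppose that the stopping distance $S=v_oT$ and the gap $g=hv_o$ in excess of $l$ are given. By (7), arbitrarily long platoons are limited to $v_o\le g/\tau$ with V2I alone, and to $v_o\le g/\sigma$ with radar alone. With both, (10) and (11) give $\tau\sigma v_o^2\le2Sg+(\tau+\sigma)gv_o$, and hence
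$$v_o\le\sqrt{\frac{2Sg}{\tau\sigma}}+\frac g\tau+\frac g\sigma. \tag{17}$$
Conversely, Theorem 4 with $K=1$ admits every $v_o\le\sqrt{2Sg/(\tau\sigma)}$ for which its range and braking conditions hold.

Now let each RSU cover a road section of length $2\ell_{\rm th}$ at the required quality of service, and let the RSUs be $\ell_{\rm ISLD}$ apart. The dual-connectivity rule of [1] places the whole platoon in the overlap of two cells, which requires $\ell_{\rm ISLD}\le2\ell_{\rm th}-M(l+hv_o)$. For law (13) it is enough that
$$\ell_{\rm ISLD}\le2\ell_{\rm th}-r(l+hv_o)-v_o\tau,\qquad r=\Big\lceil\frac{2(T+\tau)}{\sigma}\Big\rceil. \tag{18}$$
Indeed, every road interval of length $r(l+hv_o)+v_o\tau$ then lies in one cell. Two cruising vehicles at most $r$ places apart thus share an RSU for the duration of a message. Any other loss of coverage, including a failed handover, counts as an outage.

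**Remark 5:** Condition (18) does not involve $M$ and needs no link between RSUs. Its range is nearly the least possible. At $h=\tau\sigma/(2T)<\sigma$, condition (10) forces $r\ge2T/\sigma$.

## V. Numerical Results

We evaluate the formulas for $\tau=0.3$ s, a value used in [1], with $\sigma=0.6$ s, $v_o=25$ m/s and $S=100$ m, so that $T=4$ s. Exactly $\lfloor(q+1)^2/4\rfloor$ of the $\gamma_k$ lie below $0.3q$. The maximum defining $h^*$ occurs at $q=28$ and equals $4.4/210$.

**Table I.** Common headway for arbitrarily long fail-safe platoons.

| Architecture | Headway (s) | Gap beyond $l$ (m) |
|---|---|---|
| Radar alone, any protocol | $\ge0.6$ | $\ge15$ |
| V2I alone, any protocol | $\ge0.3$ | $\ge7.5$ |
| Both, any protocol | $\ge0.02095$ | $\ge0.523$ |
| Both, law (13) with $K=1$ | $0.0225$ | $0.563$ |

Law (13) is within 8% of the optimum here. It needs $b\ge6.25$ m/s² and a range of 15 vehicles, and no protocol achieves its headway for all $M$ with a range below 14. In contrast, by (7), no radar-free protocol with the headway $h=0.2$ s of [1] is fail-safe beyond $M=40$. These gaps account for delay and outage only.

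## VI. Conclusions

For cooperative point-mass vehicles, the spacing needed to survive arbitrary radio outages is governed by the centipede times (3). Either V2I or radar alone costs one delay per vehicle. Together they reduce the common headway to about $\tau\sigma/(2T)$ for small delays, and a speed-sensing rule attains this value. The exact threshold was obtained for unlimited acceleration and data-carrying guaranteed links. For limited acceleration or speed-sensing protocols, we proved bounds that match asymptotically. Sensor noise, actuation errors and vehicles that disobey the protocol were not treated.

## Appendix A: Proof of Theorem 1

Throughout the appendices, let $z_i=(x_i+il)/v_o$. Then (F1)–(F3) read
$$z_i(t)=t-H_i,\qquad z_i\le z_{i-1},\qquad z_j(t)\le z_j(s_j)+T_j.$$

### Necessity

A *front* is a map $f$ from the nodes to $[0,\infty]$ with $f(q)\le f(p)+\rho(p,q)$ for all $p,q$. A scenario *respects* $f$ if, for each $q$, no link into $q$ is out and no hazard occurs at $q$ before $f(q)$.

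**Lemma 1.** Let two scenarios respect a front $f$. Suppose that every node $p$ with $f(p)+\lambda(p,q)<t$ has the same hazard time in both, and has all its incoming radio links out on $[f(p),\infty)$ in both. Then $q$ has the same inputs before $t$ in both.

*Proof:* Both steps below are inductions on time, in steps of the least link delay, starting from the common past.

First, in a scenario respecting $f$, the inputs of any node $q$ before $f(q)$ are nominal. A signal arriving at $s<f(q)$ over a link $(p,q)$ of delay $d$ is not erased. It was sent at $s-d<f(p)$, so it is nominal by induction.

Now let $s<t$. If $s<f(q)$, the inputs of $q$ at $s$ agree by the first step. Otherwise $f(q)<t$, so the hypothesis applies to $p=q$. The hazard indicators of $q$ then agree, and its radio inputs at $s$ are erased in both scenarios.

It remains to consider a guaranteed link $(q',q)$ of delay $d$. Since $\lambda(p,q)\le\lambda(p,q')+d$, the hypothesis also holds for $(q',t-d)$. By induction, $q'$ sent the same signal at $s-d$ in both scenarios. ∎

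Fix $j<k$ with $T_j<\infty$, and a finite $t$ with $0<t\le c_{jk}$. Put $f_j=\rho(j,\cdot)$. For $j<i\le k$ define
$$P_i=\{p: f_{i-1}(p)+\lambda(p,i)<t\},\qquad f_i(q)=\min_{p\in P_i}\{f_{i-1}(p)+\rho(p,q)\},$$
with $\min\emptyset=\infty$. Each $f_i$ is a front, and $f_i\ge f_{i-1}$ with equality on $P_i$.

We claim that $P_k=\emptyset$. Otherwise, take $p_k\in P_k$ and trace the minimizers backwards. This gives nodes $p_i\in P_i$ forming a centipede with $\alpha_i=f_{i-1}(p_i)$ for $i>j$. Then $\alpha_i+\lambda(p_i,i)<t\le c_{jk}$ for all $i$, contradicting (3).

Put $P_j=P_{k+1}=\emptyset$. For $j\le i\le k$, let $\Omega_i$ be the following scenario:

- all radio links into each $p\in P_i\cup P_{i+1}$ are out from $f_i(p)$ on;
- vehicle $j$ has a hazard at time $0$ if $f_i(j)=0$;
- there are no other outages or hazards.

Thus $\Omega_j$ contains the hazard and $\Omega_k$ is nominal. Both $\Omega_{i-1}$ and $\Omega_i$ respect $f_{i-1}$. Because $f_i=f_{i-1}$ on $P_i$, Lemma 1 applies to them with $q=i$. Together with (F2), this gives
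$$z_i^{\Omega_i}(t)=z_i^{\Omega_{i-1}}(t)\le z_{i-1}^{\Omega_{i-1}}(t).$$
Chaining these inequalities and using (F1) and (F3),
$$t-H_k=z_k^{\Omega_k}(t)\le z_j^{\Omega_j}(t)\le-H_j+T_j.$$
Letting $t\uparrow c_{jk}$ proves (4).

### Sufficiency for $b=\infty$

We use three elementary properties of $\mathcal L$:

- It preserves pointwise order.
- If $F$ is nondecreasing and $\mathcal LF$ is finite, then $\mathcal LF$ is nondecreasing, 1-Lipschitz and at most $F$.
- If $G\le F$ and $G$ is 1-Lipschitz, then $G\le\mathcal LF$.

*Construction.* The trajectories are defined by induction on the vehicle index. Each vehicle $j$ with $T_j<\infty$ issues the nondecreasing clearance
$$C_j(t)=z_j(\min\{t,s_j\})+T_j,$$
which plays the role of a railway movement authority.

For each $k>j$, fix a centipede attaining $c_{jk}$ and join its consecutive nodes by shortest paths. Relay $C_j$ along the resulting walk, with each stage holding and forwarding the supremum of what it has received. Let $A_i$ be the value at the stage corresponding to $p_i$, so that $A_j=C_j$. Each $A_i$ is nondecreasing, and in every scenario
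$$A_i(t+\alpha_i)\le A_{i-1}(t+\alpha_{i-1}).$$
Node $p_i$ sends $A_i$ to vehicle $i$ along a shortest guaranteed path. By (3), at time $t$ vehicle $i$ knows
$$B_i^{jk}(t)=A_i(t-c_{jk}+\alpha_i).$$
These signals are ordered:
$$B_k^{jk}\le\dots\le B_{j+1}^{jk}\le C_j. \tag{A.1}$$
Vehicle $i$ sets
$$F_i(t)=\min\Big\{t-H_i,\ \min_{j<i,\ T_j<\infty}\ \max_{k\ge i}B_i^{jk}(t)\Big\},\qquad y_i=\mathcal LF_i,$$
$$z_i(t)=\min\{y_i(t),\ y_i(s_i)+T_i\}.$$
The last entry is omitted if $s_i=\infty$. This rule is causal because $z_i=y_i$ up to $s_i$, and it satisfies (F3). The progress bound below shows that $F_i(t)=t-H_i$ for $t<0$, so $y_i$ is finite in every scenario.

*Collision avoidance.* By (A.1), $F_i\le F_{i-1}$, so $z_i\le y_i\le y_{i-1}$. If $s_{i-1}$ and $T_{i-1}$ are finite, we also have
$$z_i\le F_i\le C_{i-1}\le y_{i-1}(s_{i-1})+T_{i-1}.$$
Hence $z_i\le z_{i-1}$, which is (F2).

*Progress.* Assume that there is no hazard, and put $\kappa(t)=t-\Lambda(t)$. This function is nondecreasing, 1-Lipschitz, and constant while any link is out. If a signal $A\ge\kappa+\delta$, with $\delta$ constant, is relayed over a link of delay $d$, the held value satisfies
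$$\sup\{A(s-d):s\le t,\ \text{link up at }s\}\ge\kappa(t)+\delta-d. \tag{A.2}$$
Suppose that $z_j\ge\kappa-H_j$ for all $j<i$. Applying (A.2) along the walk, then the Lipschitz property, and then (5), we get
$$B_i^{ji}\ge\kappa-H_j+T_j-c_{ji}\ge\kappa-H_i.$$
Therefore $F_i\ge\kappa-H_i$, and so $z_i\ge\kappa-H_i$. This proves (6). Since also $z_i(t)\le t-H_i$, it proves (F1).

### Sufficiency for $b<\infty$

Apply the construction with the allowances $T_j-T_b$, which are nonnegative by (5) with $k=j$. Let the vehicles follow
$$\tilde z_i(t)=T_b+\frac1{2T_b}\int_{t-2T_b}^t z_i(s)\,ds.$$
This preserves (F1) and (F2). Since $0\le\dot z_i\le1$, we have $|\ddot{\tilde z}_i|\le1/(2T_b)=b/v_o$ and $z_i\le\tilde z_i\le z_i+T_b$. The last two inequalities give (6) and (F3). ∎

## Appendix B: Proof of Theorem 2

The first two steps hold for every range $r$. Define
$$\mathcal N_r(t)=\sum_{m\ge0}\min\Big\{r,\Big\lceil\frac{t-m\tau}{\sigma}\Big\rceil^+\Big\},\qquad \mathcal N(t)=\mathcal N_\infty(t)=\#\{k:\gamma_k<t\}.$$

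*Lower bound.* Expand an optimal centipede into a walk along shortest paths. Let $o_0=j$, and let $o_m$ be the endpoint of the $m$th radio link of the walk.

For vehicle $i$, let $m_i$ count the radio links traversed up to the stage $p_i$. From $o_{m_i}$ to $p_i$, and from $p_i$ to $i$, only radar links are used. Hence $i=o_{m_i}+n_i$ for some $n_i\ge0$, and
$$m_i\tau+n_i\sigma=\alpha_i+\lambda(p_i,i)\le c_{jk}.$$
The pair $(m_i,n_i)$ determines $i$, so these $k-j+1$ pairs are distinct. Thus
$$c_{jk}\ge\gamma_{k-j}. \tag{B.1}$$

*Upper bound.* Suppose that $k-j<\mathcal N_r(t)$. Divide $j,\dots,k$ into consecutive blocks $m=0,1,\dots$ whose sizes are the terms of $\mathcal N_r(t)$, truncating the last block if necessary. Let $p_i$ be the first vehicle in the block of $i$.

Successive first vehicles are at most $r$ places apart. In block $m$ we therefore have $\alpha_i\le m\tau$, while the block size gives $\lambda(p_i,i)<t-m\tau$. Hence
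$$k-j<\mathcal N_r(t)\ \Longrightarrow\ c_{jk}<t. \tag{B.2}$$
For $r\ge M$ the network is the same as for $r=\infty$. Then (B.2) applies to every $t>\gamma_{k-j}$, so equality holds in (B.1).

*Estimates.* The translates of $[0,\tau)\times[0,\sigma)$ by $(m\tau,n\sigma)$ tile the positive quadrant. Computing the area of a triangle gives, for $t\ge0$,
$$\int_0^\tau\!\!\int_0^\sigma\mathcal N(t-\xi-\eta)\,d\eta\,d\xi=\frac{t^2}2. \tag{B.3}$$
Hence $\mathcal N(t-\tau-\sigma)\le t^2/(2\tau\sigma)\le\mathcal N(t)$. Since $\mathcal N(\gamma_k)\le k$, and $\mathcal N(t)\ge k+1$ for $t>\gamma_k$, we obtain (8). ∎

## Appendix C: Proof of Theorem 3

By (8), the ratio $(\gamma_k-T)/k$ is eventually positive and tends to zero. The maximum $h^*(T)$ therefore exists and is positive.

*Necessity.* Conditions (4) and (B.1) give $h\ge h^*(T)$. Also,
$$c_{0k}\ge\rho(0,k)\ge k\min\{\sigma,\tau/r\}.$$
Inserting this in (4) and letting $k\to\infty$ completes (10).

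*Proof of (11).* The upper bound follows from $\gamma_k\le\sqrt{2k\tau\sigma}\le T+k\tau\sigma/(2T)$. For the lower bound, note that $t\le\gamma_{\mathcal N(t)}$, so
$$t\le T+h^*(T)\,\mathcal N(t)\qquad\text{for all real }t. \tag{C.1}$$
Put $t_0=2T+\tau+\sigma$, and average (C.1) over $t=t_0-\xi-\eta$ as in (B.3). This yields $t_0/2\le h^*(T)\,t_0^2/(2\tau\sigma)$, as required.

*Sufficiency.* Put $T'=T-T_b$. By Theorem 1, it suffices to show that $c_{jk}\le T'+(k-j)h$. If $h\ge\sigma$, the centipede $p_i=j$ does so.

Otherwise $h\ge\tau/r$ and $h\ge h^*(T')$. We claim that $t\le T'+h\,\mathcal N_r(t)$ for all $t$. For $t\le r\sigma$ we have $\mathcal N_r(t)=\mathcal N(t)$, and the claim follows from (C.1) for $T'$. For $t>r\sigma$ we have $\mathcal N_r(t)=r+\mathcal N_r(t-\tau)$. The claim then follows by induction in steps of $\tau$, because $rh\ge\tau$.

Finally, take $t=c_{jk}$. By (B.2), $\mathcal N_r(t)\le k-j$, which gives the required inequality. ∎

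## Appendix D: Proofs of Theorem 4 and Corollary 2

Without an alarm, (13) gives $v_i=v_o$, so (F1) holds. Assume from now on that the alarm times are finite.

*Stopping distance.* Telescoping and convexity give
$$W(t)=\frac aK\sum_{n=0}^{K-1}(t-n\sigma)^+\ge a\Big(t-\frac{(K-1)\sigma}2\Big)^+.$$
Hence vehicle $i$ is at rest from $\theta_i+2T$ on. After $\theta_i\le s_i$ it travels at most
$$\frac{v_o(K-1)\sigma}{2}+\frac{v_o^2}{2a}=v_oT.$$
This proves (F3).

*Reduction to alarms within $\tau$.* Put $w_i=v_o-v_i$. Since $\phi\ge0$, unrolling (13) gives
$$w_i(t)=\min\Big\{v_o,\ \max_{0\le q\le i}\ \sum_{m\ge0}\phi\big(t-m\sigma-\theta_{i-\min\{m,q\}}\big)\Big\}. \tag{D.1}$$
If $r\ge M$, all alarm times are within $\tau$ of one another.

Suppose instead that $r\sigma\ge2(T+\tau)$. By (12), a term with $m\ge r$ vanishes at least until
$$\theta_i+m\sigma-\tau\lceil m/r\rceil\ge\theta_i+r\sigma-2\tau\ge\theta_i+2T,$$
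and by then $w_i=v_o$. So $w_{i-1}$ and $w_i$ depend only on $\theta_{i-r},\dots,\theta_i$. When studying this pair, we may replace $\theta_p$ by $\theta_{i-r}$ for $p<i-r$. This preserves (12) on $0,\dots,i$.

In either case, after a shift of time, we may assume that $\theta_0,\dots,\theta_i\in[0,\tau]$.

*Deceleration.* A term in (D.1) has slope $0$ or $a/K$. The latter requires $t-\tau-K\sigma<m\sigma<t$, which holds for at most $K+\lceil\tau/\sigma\rceil$ values of $m$. By (14), $0\le\dot w_i\le b$ almost everywhere.

*Collision avoidance.* Let $w^*=\min\{v_o,W\}$ and $\psi(t)=v_o-w^*(t-\sigma)$. By (D.1), $w_{i-1}\le w^*$. The identity $W(t)=W(t-\sigma)+\phi(t)$ and law (13) give
$$w^*(t)-w^*(t-\sigma)=\min\{\psi(t),\phi(t)\},$$
$$w_i(t)-w_{i-1}(t-\sigma)\ge\min\{\psi(t),\phi(t-\tau)\}.$$
The distance lost between vehicles $i-1$ and $i$ by time $t$ is therefore
$$\begin{aligned}
\int_0^t(w_{i-1}-w_i)\,ds&\le\int_{t-\sigma}^t w^*(s)\,ds-\int_0^t\min\{\psi(s),\phi(s-\tau)\}\,ds\\
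&=\int_0^t\big[\min\{\psi(s),\phi(s)\}-\min\{\psi(s),\phi(s-\tau)\}\big]ds\\
&\le\int_0^t[\phi(s)-\phi(s-\tau)]\,ds=\int_{t-\tau}^t\phi(s)\,ds\le a\sigma\tau.
\end{aligned}$$
By (14), $a\sigma\tau\le h_iv_o$. This proves (F2) and Theorem 4. ∎

*Corollary 2(a).* The lower bound follows from (10) and (11). For the upper bound, fix $C$ with $(1+1/C)v_o/(2T)<b$, and take $K=\lceil C(\tau+\sigma)/\sigma\rceil$. Then $\lceil\tau/\sigma\rceil/K\le1/C$ and $(K-1)\sigma\le C(\tau+\sigma)$. For small delays, Theorem 4 therefore applies with
$$h=\frac{\tau\sigma}{2T-C(\tau+\sigma)}.$$

*Corollary 2(b).* Put $T'=\sqrt{M\tau\sigma/2}$. All vehicles exchange heartbeats, and the leader brakes at rate $b$ from $\theta_0$. Vehicles $1,\dots,M$ use (13) with $K=1$ and allowance $T'$, with vehicle $1$ acting as their leader. The estimates above use only (12), so they still apply, and the braking condition holds for large $M$.

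Choose $h_1=T'+\tau$ and $h_i=\tau\sigma/(2T')$ for $i\ge2$. Then
$$z_1(t)\le\min\{t,\theta_0+\tau+T'\}-h_1\le\min\{t,\theta_0\}\le z_0(t).$$
The design is thus fail-safe, with $H_M\le\sqrt{2M\tau\sigma}+\tau$. Corollary 1 supplies the lower bound. ∎

## Appendix E: Proof of Theorem 5

The clocks are nondecreasing and 1-Lipschitz. By (15), both before and after freezing,
$$\kappa_i(t)\le\kappa_p(t-\tau)+\tau\le\kappa_p(t)+\tau. \tag{E.1}$$
Put $\kappa_p=\kappa_0$ for $p<0$, and define
$$Y_i(t)=\beta\mu\int_0^\infty e^{-\mu\xi}\sum_{n=0}^{\lfloor\xi/\sigma\rfloor}\kappa_{i-n}(t-\xi)\,d\xi. \tag{E.2}$$
The weights on $(n,\xi)$ have total mass $1$. Their mean lag is
$$\bar\xi=\frac1\mu+\frac\sigma{e^{\mu\sigma}-1}\le\frac2\mu.$$
Separating the term $n=0$ gives
$$Y_i(t)=(1-\beta)Y_{i-1}(t-\sigma)+\beta\mu\int_0^\infty e^{-\mu\xi}\kappa_i(t-\xi)\,d\xi,$$
and $Y_{-1}=Y_0$. So $v_o\dot Y_i$ solves (16), and $z_i=Y_i+\bar\xi-H_i$.

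*Spacing.* The sums in $Y_i-Y_{i-1}$ telescope:
$$\frac{e_i(t)}{v_o}=\beta\mu\int_0^\infty e^{-\mu\xi}\big[\kappa_i-\kappa_{i-1-\lfloor\xi/\sigma\rfloor}\big](t-\xi)\,d\xi. \tag{E.3}$$
By (E.1), $|e_i|\le\beta\tau v_o\le\mu\sigma\tau v_o$. This is the stated error bound, and it implies (F2) under the headway condition.

*Acceleration.* We have $0\le V_i\le v_o$ and $|\dot V_i|\le\mu v_o$. Each $v_i$ is a convex combination of delayed copies of the $V_p$, so it obeys the same bounds.

*Stopping.* Suppose that vehicle $j$ has a hazard. By (E.1), all clocks stay at most $\kappa_j(s_j)+\tau$, and $\kappa_p(s_j-\xi)\ge\kappa_j(s_j)-\xi-\tau$. Hence
$$Y_j(t)-Y_j(s_j)\le2\tau+\bar\xi\le T,$$
which is (F3).

*Progress.* Without hazards, (A.2) and induction in time steps of $\tau$ give $\kappa_i(t)\ge t-\Lambda(t)$. Then (E.2) yields (6). In the nominal scenario $\kappa_i(t)=t$, which gives (F1).

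*Recovery.* Suppose, in addition, that all links are up on $[t_1,\infty)$. The lags $D_i(t)=t-\kappa_i(t)$ are nondecreasing. For $t>t_1$, (15) gives
$$D_i(t)=\max\Big\{D_i(t_1),\ \max_{p\ne i}D_p(t-\tau)\Big\}.$$
All lags therefore equal $\max_pD_p(t_1)$ from time $t_1+\tau$ on. Dominated convergence in (E.3) and in the derivative of (E.2) gives $e_i\to0$ and $v_i\to v_o$. ∎
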